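# Exact Minimax Risk for Large-Scale Matrix Linear Regression with Few Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix linear regression relates an $m$-entry response to $d$ predictors, of which $\tau$ are active. Its minimax theory rests on a sparse eigenvalue condition that requires at least of order $\tau\log(d/\tau)$ samples. In this article, we remove that requirement for Gaussian predictors. For any error covariance $\Sigma$, and any large sample size $n$ with $\tau/n$ bounded away from one, the minimax risk is of order $\tau\,\mathrm{tr}(\Sigma)/n+\|\Sigma\|\{\binom d\tau^{2/(n-\tau)}-1\}$. For isotropic predictors we also find the leading constant when $\tau\to\infty$ and $\tau\log(d/\tau)/n\to\infty$. In particular, with $m=(d/\tau)^a$ independent errors, the threshold for estimating as well as if the active set were known is $n=(1+2/a)\tau$. Sparsity-restricted least squares can miss the optimal rate by an unbounded factor. The rate is attained by combining spectral truncation with an operator-norm criterion.

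**Keywords:** High dimension, Matrix linear regression, Minimax risk, Operator norm, Phase transition

## 1. Introduction

Imaging genetics studies record a great deal of information on relatively few subjects. The data analysed by Hao et al. (2021), for example, contain 735 subjects, responses of size $100\times150$, and about six million genetic markers before screening. In such a study the logarithm of the number of candidate models can exceed the sample size. We ask how accurately the coefficient matrices can then be estimated, and whether a large response can compensate for a small sample.

Hao et al. (2021, Theorems 4 and 5) studied the sparsity-restricted least squares (SRLS) estimator and gave the rate $\tau\log(d/\tau)/n$ for the squared error per response entry, extending Raskutti et al. (2011). Rates under group sparsity with independent errors were obtained by Lounici et al. (2011) and Bunea et al. (2012). For a scalar response, Su and Candès (2016) and Guo et al. (2024) found the leading constant when $\tau\log(d/\tau)/n\to0$. The optimality results for coefficient estimation in these works concern designs that are well conditioned on sparse vectors, which forces $\tau\log(d/\tau)=O(n)$.

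Outside this range, the closest work is Verzelen (2012). For a scalar response and Gaussian predictors, he showed that the minimax risk grows like $\exp\{C\tau\log(d/\tau)/n\}$, with different constants $C$ in the upper and lower bounds. Sharp transitions under particular priors were established by Wu and Verdú (2012) and Reeves et al. (2019). Several responses are known to help support recovery when the coefficient matrix has large rank (Lee et al., 2012; Jin and Rao, 2013). A minimax bound cannot assume large rank, and these results do not show how the exponential growth interacts with the size and covariance of the response.

We determine this interaction. The results go beyond the earlier theory in three respects.

(i) The upper and lower bounds match up to a constant factor for every $d$, $m$ and $\Sigma$. The cost of searching over models is proportional to the largest eigenvalue of $\Sigma$ and does not otherwise depend on the response size.

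(ii) When $\tau\to\infty$ and $\tau\log(d/\tau)/n\to\infty$, the minimax risk for isotropic predictors is asymptotically the larger of two explicit terms.

(iii) Least squares does not attain these bounds, because it multiplies the search cost by a power of $m$. A different estimator is therefore needed.

Our results are statistical. The estimators take $\tau$ as given and search over subsets, as SRLS does, and we make no claim about fast computation.

Section 2 describes the estimator, and Section 3 states the minimax results. Section 4 compares them with least squares. Appendix A contains the proofs.

## 2. Methods

This section sets out the model and then the estimator.

### 2.1 Sparsity-restricted estimation

Consider the model $Y_i=\sum_{j=1}^d x_{ij}B_j^\star+U_i$, $i=1,\dots,n$, with $p\times q$ responses. Put $m=pq$. Writing each matrix as a row vector gives
$$Y=XB^\star+U,\qquad Y\in\mathbb R^{n\times m},\quad X\in\mathbb R^{n\times d},\quad B^\star\in\mathcal B_\tau,\tag{1}$$
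where $\mathcal B_\tau$ is the set of $d\times m$ matrices with at most $\tau$ nonzero rows.

A *model* is a subset of $\{1,\dots,d\}$ of size $\tau$. For any index set $T$, let $X_T$ and $B_T$ contain the corresponding columns of $X$ and rows of $B$. Let $P_T$ project onto the range of $X_T$, and put $P_T^\perp=I-P_T$. The least squares fit $X_T^+Y$ is padded with zero rows outside $T$. We write $s_1(\cdot)\ge s_2(\cdot)\ge\cdots$ for singular values, continued by zeros, and $\|\cdot\|$ for the operator or Euclidean norm. Finally, define
$$\nu=n-\tau,\qquad \ell=\log(d/\tau),\qquad L=\log\binom d\tau,\qquad H=\binom d\tau^{2/(n-\tau)}.$$

The SRLS estimator $\hat B^{\rm LS}$ is the least squares fit on a model minimizing $\|P_T^\perp Y\|_F^2$. When $H$ is large, a wrong model can reproduce one direction of the signal almost exactly. The remaining discrepancy is then hidden by the noise in the other directions of the response.

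### 2.2 Algorithm

We first discard directions dominated by noise, and then penalize the worst-fitted remaining direction.

**Algorithm 1** (*Truncated Mixed-Norm Estimator*)

*Step 1.* Obtain $\tilde Y$ from $Y$ by setting to zero every singular value that is at most $2s_n(Y)$.

*Step 2.* Find a model $\hat T$ minimizing
$$\|P_T^\perp\tilde Y\|_F^2+(H-1)\|P_T^\perp\tilde Y\|^2.\tag{2}$$

*Step 3.* Return $\hat B=X_{\hat T}^+\tilde Y$.

The algorithm uses neither the predictor covariance nor the error covariance. If $m<n$, Step 1 leaves $Y$ unchanged. Singular value truncation is familiar from reduced rank regression (Bunea et al., 2011) and joint sparse recovery (Lee et al., 2012). Here it keeps the operator norm of the true model's residual of order $(n\|\Sigma\|)^{1/2}$, however large $m$ is.

## 3. Theoretical Properties

We first give a substitute for the sparse eigenvalue condition, and then derive the minimax rate and its leading constant.

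### 3.1 Design Properties

We use the following conditions.

(C1) $1\le\tau\le d$ and $\tau\le\gamma_0n$ for a fixed $\gamma_0<1$.

(C2) The rows of $U$ are independent $N(0,\Sigma)$ vectors, independent of $X$, with $\Sigma\ne0$.

(C3) The rows of $X$ are independent $N(0,\Gamma)$ vectors, with $\Gamma$ nonsingular.

(C4) All principal submatrices of $\Gamma$ of order at most $2\tau$ have eigenvalues in $[\kappa_1^2,\kappa_2^2]$, for fixed $0<\kappa_1\le\kappa_2$.

There is no growth restriction on $d$ or $m$, and $\Sigma$ may be singular. Condition (C1) permits $n<2\tau$, in which case the smallest $2\tau$-sparse eigenvalue of $X^\top X$ is zero whenever $d\ge2\tau$. Condition (C4) concerns only the population covariance and is used only for lower bounds. Constants $c$, $C$ and $n_0$ depend only on $\gamma_0$, and also on $\kappa_1,\kappa_2$ when (C4) is assumed.

**Proposition 1** Suppose that (C1)–(C3) hold and $n\ge3$. Fix a model $S$ and a nonempty family $\mathcal F$ of models, and put $h=|\mathcal F|^{2/\nu}$. Let $B_0$ be a function of $(X_S,U)$ supported on $S$. There is a random variable $\xi$, with
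$$pr(\xi>Cy)\le Cy^{-n/C}\qquad(y\ge1),$$
such that, for every $B$ supported on a member of $\mathcal F$, the singular values $s_r$ of $\Gamma^{1/2}(B-B_0)$ satisfy
$$s_1^2\le\xi h\alpha,\qquad s_2^2\le\xi h^{1/2}\alpha,\qquad \sum_{r\ge3}s_r^2\le\xi(\phi+h^{2/5}\alpha).\tag{3}$$
Here $\alpha=\|X(B-B_0)\|^2/n$ and $\phi=\|X(B-B_0)\|_F^2/n$.

The large factor $h$ multiplies only the operator norm in (3), and only one singular value bears its full weight. This is the reason for criterion (2).

### 3.2 Minimax Rates of Estimation

Define
$$R^*=\inf_{\bar B}\sup_{B^\star\in\mathcal B_\tau}E\|\Gamma^{1/2}(\bar B-B^\star)\|_F^2,\qquad \Psi=\frac{\tau\,\mathrm{tr}\Sigma}{n}+\|\Sigma\|(H-1).$$
The infimum is over all estimators, which may use $\Gamma$ and $\Sigma$. The loss is the excess prediction error for a new subject. It equals the coefficient error when $\Gamma=I$.

**Theorem 1** (Upper Bounds) Suppose that (C1) and (C2) hold, and let $B^\star\in\mathcal B_\tau$.

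(i) For every fixed design, $n^{-1}E\|X(\hat B-B^\star)\|_F^2\le C\Psi$.

(ii) If (C3) holds and $n\ge n_0$, then $\{E\|\Gamma^{1/2}(\hat B-B^\star)\|_F^4\}^{1/2}\le C\Psi$.

**Theorem 2** (Lower Bounds) If (C1)–(C4) hold and $n\ge n_0$, then $R^*\ge c\Psi$.

Thus Algorithm 1 is minimax up to a constant factor for all $d$, $m$ and $\Sigma$. The comparison is on the scale of the risk itself, so no constant is lost in the exponent.

**Remark 1** *Let $d\ge2\tau$ and let the error variances be at most $\sigma^2$. Assumption (A) of Hao et al. (2021) forces $L=O(n)$, by the packing (F4) below and a volume comparison in $\mathbb R^n$. Then $H-1\asymp\tau\ell/n$ and $\Psi/m=O(\sigma^2\tau\ell/n)$, so Theorem 1(i) recovers their rate. That rate has the order of $\Psi/m$ when $\|\Sigma\|\asymp m\sigma^2$. For $\Sigma=\sigma^2I$, one obtains instead the group-sparse rate $\sigma^2\tau(1+\ell/m)/n$ of Lounici et al. (2011). In that case the lower bound in Theorem 5 of Hao et al. cannot hold with a constant independent of $pq$.*

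### 3.3 Exact Minimax Risk

For $0<\gamma<1$, put
$$g(\gamma)=(1-\gamma)^{-1}(e\gamma)^{-\gamma/(1-\gamma)}.$$
This function tends to one as $\gamma\to0$, and is bounded away from zero and infinity on $(0,\gamma_0]$.

**Theorem 3** (Leading Constant) Suppose that (C1)–(C3) hold with $\Gamma=I$. If $\tau\to\infty$ and $L/n\to\infty$, then, for arbitrary sequences $m$ and $\Sigma$,
$$R^*=\{1+o(1)\}\max\left\{\frac{\tau\,\mathrm{tr}\Sigma}{n-\tau},\ \ g(\tau/n)\,\|\Sigma\|\binom d\tau^{2/(n-\tau)}\right\}.\tag{4}$$

The first term in (4) is asymptotically the minimax risk of an oracle who knows the active set. Since the two terms combine through a maximum, variable selection has no first-order cost until the second term overtakes the first. The estimator used to prove (4) is a refinement of Algorithm 1 that uses $\Sigma$. We do not identify the leading constant when $L=O(n)$.

## 4. Comparison with Least Squares

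The next result shows that Theorem 1(ii) is false for SRLS.

**Theorem 4** Suppose that (C1)–(C3) hold with $\Gamma=I$ and $\Sigma=I$. If $L/n\to\infty$, $\log d=o(n)$ and $m\to\infty$, then eventually
$$\sup_{B^\star\in\mathcal B_\tau}E\|\hat B^{\rm LS}-B^\star\|_F^2\ge cH\sqrt m/n^4.$$

We have not optimized the power of $n$. Both examples below take $\Gamma=I$ and $\Sigma=I$.

**Example 1** *Fix $a,b>0$. Let $\tau,\ell\to\infty$, with $\log m/\ell\to a$ and $n/\tau\to1+b$. Then $\log H\sim2\ell/b$, and Theorem 3 gives*
$$R^*/m\to1/b\quad\text{if }b>2/a,\qquad R^*/m\to\infty\quad\text{if }b<2/a.$$
*The limit $1/b$ is the oracle risk per entry. Hence the sample size threshold is $(1+2/a)\tau$, with no logarithmic factor. If also $\log n\ll\log d\ll n$, the maximal risk per entry of SRLS diverges for every $b<4/a$.*

**Example 2** *Let $\tau=\lfloor n^{3/4}\rfloor$, $d=\lfloor e^{\sqrt n}\rfloor$ and $m=\lceil H^{3/2}\rceil$, so that $\log m\sim3n^{1/4}$. Then $R^*/m\sim n^{-1/4}$, and Algorithm 1 attains this order. The maximal risk per entry of SRLS is at least $cH^{1/4}/n^4\to\infty$.*

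## Appendix A: Proofs of Proposition 1 and Theorems 1–4

By scaling, take $\|\Sigma\|=1$. Write $\Theta=XB^\star$. In the upper bounds, $S$ is a fixed model containing the support of $B^\star$. We use the counting bounds
$$\tau\ell\le L\le\tau(\ell+1),\qquad \binom{d-k}{\tau-k}\le e^{L-k\ell},\qquad \#\{T:|T\cap S|\ge k\}\le2^\tau e^{L-k\ell},\tag{A.1}$$
where $T$ ranges over models. We also use four standard facts, in which $G$ has independent standard normal entries.

**(F1)** If $G$ has $a$ rows and $A$ is fixed, then with probability at least $1-2e^{-x^2/2}$,
$$\big|\|A^\top G^\top u\|-\|A\|_F\big|\le\|A\|(\sqrt a+1+x)\quad\text{for all unit }u\in\mathbb R^a.$$
This is Gordon's (1985) comparison combined with Gaussian concentration.

**(F2)** With probability at least $1-e^{-x^2/2}$, $\|A'GA\|_F\le\|A'\|_F\|A\|_F+x\|A'\|\|A\|$. For independent standard normal $z_i$ and $a_i\ge0$,
$$pr\Big\{\Big|\sum a_i(z_i^2-1)\Big|>2\Big(x\sum a_i^2\Big)^{1/2}+2x\max a_i\Big\}\le2e^{-x}$$
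(Laurent and Massart, 2000).

**(F3)** Let $G$ be $(a+f)\times f$, let $P$ project onto its range, and fix $y\neq0$. The ratios $\|(I-P)y\|^2/\|y\|^2$ and $\|Py\|^2/\|G^+y\|^2$ are independent, with laws $\mathrm{Beta}(a/2,f/2)$ and $\chi^2_{a+1}$ (Muirhead, 1982, Chapter 3). Moreover,
$$pr\{\mathrm{Beta}(a/2,f/2)\le x\}\le\{x(a+f)/a\}^{a/2}(1+a/f)^{f/2}$$
(Dasgupta and Gupta, 2003, Lemma 2.2).

**(F4)** If $d\ge4\tau$, there are at least $e^{\tau\ell/5}$ models whose pairwise symmetric differences have size greater than $\tau/2$ (Massart, 2007, Lemma 4.10).

Under (C3), put $Z=X\Gamma^{-1/2}$, and let $\mathcal V_T$ be the span of the columns of $\Gamma^{1/2}$ indexed by $T$. Conditioning on $\mathcal G=\sigma(X_S,U)$ fixes $Z$ on $\mathcal V_S$ and leaves it standard Gaussian on $\mathcal V_S^\perp$. Let $\kappa\ge1$ be the smallest number such that
$$\kappa^{-1}\|u\|\le n^{-1/2}\|Zu\|\le\kappa\|u\|\qquad(u\in\mathcal V_S).$$

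The first lemma is a conditional analogue of the singular value estimates of Szarek (1991).

**Lemma 1** *Let $1\le r\le n$ and $0<x\le1$. Let $\mathcal E$ be a $\mathcal G$-measurable subspace of dimension $k\le\tau+r$. Given $\mathcal G$, the probability that some $Q_0$ with $r$ orthonormal columns in $\mathcal E$ satisfies $\|ZQ_0\|_F^2\le rnx$ is at most $(\omega_0x)^{r\nu/2}$, where $\omega_0=(C\kappa)^{6/(1-\gamma_0)}$.*

**Proof.** Assume $k\ge r$, and identify $\mathcal E$ with $\mathbb R^k$. Let $\Lambda$ be the Gram matrix of $n^{-1/2}Z$ on $\mathcal E$, and put $J=\frac12(I+\Lambda/x)^{-1/2}$. Let $\mathcal O$ be the operator-norm unit ball of $\mathbb R^{k\times r}$.

Suppose that $Q_0$ exists. Since $\|J\|\le1/2$ and $\|ZJ\|^2\le nx/4$, every $Q\in Q_0+J\mathcal O$ has singular values in $[1/2,3/2]$ and satisfies $\|ZQ\|_F^2\le9rnx/4$. This set has volume $(\det J)^r\mathrm{vol}(\mathcal O)$. The $r$ smallest eigenvalues of $\Lambda$ have mean at most $x$, so
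$$\det(I+\Lambda/x)\le2^rx^{-\tau}\det(I+\Lambda).$$
Integrating over $Q$ and using Fubini's theorem, we bound the required probability by
$$(3\sqrt2)^{kr}x^{-\tau r/2}\sup_Q E\big[\det(I+\Lambda)^{r/2}\,1\{\|ZQ\|_F^2\le9rnx/4\}\mid\mathcal G\big],\tag{A.2}$$
where $Q$ ranges over fixed matrices with singular values in $[1/2,3/2]$.

Let $Z_0$ be the restriction of $Z$ to the projection of $\mathcal E$ on $\mathcal V_S^\perp$. It is standard Gaussian with at most $k$ columns, and $\mathrm{tr}\Lambda\le2k\kappa^2+2\|Z_0\|_F^2/n$. Apply $\det(I+\Lambda)\le\theta^{-k}e^{\theta\,\mathrm{tr}\Lambda}$ with $\theta=1/(4\kappa^2)$ to obtain
$$\det(I+\Lambda)^{r/2}\le(2\kappa)^{kr}e^{kr/4}\exp\{r\|Z_0\|_F^2/(4n)\}.$$
The last exponential has expectation at most $e^{kr/2}$. Tilting by it gives a law $pr'$ under which the entries of $Z_0$ are independent centred normals with a common variance of at least one.

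Choose an orthonormal basis $u_1,\dots,u_r$ of the range of $Q$ whose projections on $\mathcal V_S^\perp$ are orthogonal. Under $pr'$, the vectors $Zu_i$ are independent $N(\mu_i,v_iI_n)$, with $v_i+\|\mu_i\|^2/n\ge\kappa^{-2}$. Since $we^{b/w}\ge w+b$, for $z>0$ we have
$$E'e^{-\|Zu_i\|^2/(2z)}=\Big(\frac z{z+v_i}\Big)^{n/2}\exp\Big\{-\frac{\|\mu_i\|^2}{2(z+v_i)}\Big\}\le(\kappa^2z)^{n/2}.$$
The event in (A.2) implies $\sum_i\|Zu_i\|^2\le9rnx$. Markov's inequality with $z=9x$ bounds its $pr'$-probability by $(9e\kappa^2x)^{rn/2}$. As $k\le2n$, (A.2) is at most $(C\kappa)^{3rn}x^{r\nu/2}$. ∎

The same proof applies without conditioning, with $\mathcal V_S$ replaced by $\{0\}$ and $\kappa$ by one. Applying that version to $\mathcal E=\mathcal V_S$ with $r=1$, and using (F1) for the largest singular value, gives
$$pr(\kappa>Cy)\le Cy^{-\nu}\qquad(y\ge1).\tag{A.3}$$

**Proof of Proposition 1.** Condition on $\mathcal G$ and fix $t\ge1$. For $T\in\mathcal F$, let $\Delta_1=\sum_i\sigma_ib_iv_i^\top$ be the reduced singular value decomposition of the projection of $-\Gamma^{1/2}B_0$ on $\mathcal V_T^\perp$. It is $\mathcal G$-measurable and has at most $\tau$ terms.

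For each $r\le n$, consider the $m\times r$ matrices of operator norm at most one whose columns lie in the row space of $B_0$. Take a $1/2$-net $\mathcal N_r$ of this set in operator norm, of size at most $5^{\tau r}$. Apply Lemma 1 to the subspaces
$$\mathcal V_T+\mathrm{range}(\Gamma^{1/2}B_0N)\quad(N\in\mathcal N_r),\qquad \mathcal V_T+\mathrm{span}(b_i:i\in I)\quad(|I|\le r),$$
with $x=x_r=\omega^{-1}(th)^{-1/r}$ and $\omega=14^{2/(1-\gamma_0)}\omega_0$. There are at most $7^{\tau r}$ subspaces for each $(T,r)$. The probability that any of the events in Lemma 1 occurs is therefore at most
$$|\mathcal F|\sum_{r\ge1}7^{\tau r}(\omega_0x_r)^{r\nu/2}\le t^{-\nu/2}.$$
Assume that none occurs. Take $B$ supported on $T$ and put $\Delta=\Gamma^{1/2}(B-B_0)$.

*Leading singular values.* Let $r\le3$ with $s_r>0$, and let $V$ contain the first $r$ right singular vectors of $\Delta$. Replace the projection of $V$ on the row space of $B_0$ by a nearest $N\in\mathcal N_r$, and call the result $V'$. Then $\|V'-V\|\le1/2$, so
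$$s_r(\Delta V')\ge s_r/2,\qquad \|Z\Delta V'\|\le\tfrac32\sqrt{n\alpha}.$$
The range of $\Delta V'$ is an $r$-dimensional subspace of $\mathcal V_T+\mathrm{range}(\Gamma^{1/2}B_0N)$, and $Z$ has norm at most $3\sqrt{n\alpha}/s_r$ on it. Hence
$$s_r^2\le9\omega(th)^{1/r}\alpha\qquad(r=1,2,3).\tag{A.4}$$

*Remaining singular values.* Put $r_0=\lceil\log(eth)\rceil$ and $x_*=1/(e\omega)$, so that $x_*\le x_{r_0}$. Write $\Delta=\Delta_1+\Delta_2$. The columns of $\Delta_2$ lie in $\mathcal V_T$, and $\sigma_i\le s_i$.

Call $i$ bad if $\|Z(b_i+w_i)\|^2\le nx_*$ for some $w_i\in\mathcal V_T$. There are fewer than $r_0$ bad indices. Otherwise $r_0$ such vectors $b_i+w_i$ would have Gram matrix at least $I$, and orthonormalizing them would produce an excluded event. For the same reason, $Z$ has fewer than $r_0$ singular values at most $\sqrt{nx_*}$ on $\mathcal V_T$.

If $i$ is not bad, then $nx_*\sigma_i^2\le\|Z\Delta v_i\|^2$. Thus $\Delta_1'=\sum_{i\ge3}\sigma_ib_iv_i^\top$ satisfies
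$$\|\Delta_1'\|_F^2\le\phi/x_*+r_0s_3^2,\qquad\|\Delta_1'\|\le s_3.$$
This matrix is $\mathcal G$-measurable. By (F2), outside a further event of probability $|\mathcal F|e^{-nr_0/2}\le t^{-\nu/2}$,
$$\|Z\Delta_1'\|_F\le(\kappa+1)\sqrt n\|\Delta_1'\|_F+\sqrt{nr_0}\|\Delta_1'\|\qquad\text{for all }T\in\mathcal F.$$

Let $\Pi$ project onto the orthogonal complement of $v_1,v_2$, omitting any that do not exist. Then $\Delta\Pi=\Delta_1'+\Delta_2\Pi$. Obtain $\Delta_2'$ by projecting the columns of $\Delta_2\Pi$ onto the singular directions of $Z|_{\mathcal V_T}$ with singular value above $\sqrt{nx_*}$. We have
$$\sqrt{nx_*}\|\Delta_2'\|_F\le\|Z\Delta_2\Pi\|_F\le\sqrt{n\phi}+\|Z\Delta_1'\|_F.$$
The matrix $\Delta-\Delta_1'-\Delta_2'$ has rank at most $r_0+1$. The Eckart–Young theorem now gives
$$\sum_{r\ge3}s_r^2\le r_0s_3^2+\|\Delta_1'+\Delta_2'\|_F^2\le C\kappa^C(\phi+r_0s_3^2).$$

Use (A.4) and $r_0(th)^{1/3}\le C(th)^{2/5}$. With conditional probability at least $1-2t^{-\nu/2}$, (3) holds with $C\kappa^Ct$ in place of $\xi$. Define $\xi$ as the smallest valid multiplier. Its tail bound follows from (A.3) on taking $t=\sqrt y$. ∎

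The next lemma describes the truncation. Put $\tilde B=X_S^+\tilde Y$ and $\tilde W=P_S^\perp\tilde Y$, so that $\tilde Y=X\tilde B+\tilde W$. Note that $\tilde B$ is a function of $(X_S,U)$.

**Lemma 2** *For every fixed $X$, $pr\{\|\tilde W\|>C(\sqrt n+x)\}\le6e^{-x^2/2}$. Moreover,*
$$\|X(\tilde B-B^\star)\|\le3\|U\|,\qquad\|X(\tilde B-B^\star)\|_F\le\|P_SU\|_F+2\sqrt{\tau/\nu}\,\|U\|_F.$$

**Proof.** Applying $Y^\top$ to $\nu$ orthonormal vectors orthogonal to $X_S$ shows that $s_n(Y)\le\min(\|U\|,\|U\|_F/\sqrt\nu)$. The two displayed inequalities then follow from $X(\tilde B-B^\star)=P_SU-P_S(Y-\tilde Y)$ and $\|Y-\tilde Y\|\le2s_n(Y)$.

Put $F=P_SY$ and $W=P_S^\perp U$. These matrices are independent, and $Y^\top Y=F^\top F+W^\top W$. Let $V$ contain the retained right singular vectors of $Y$, and let $D$ be the diagonal matrix of their squared singular values. Then $\|\tilde W\|=\|WV\|$ and
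$$V=F^\top FVD^{-1}+W^\top WVD^{-1}.$$

Suppose first that $2s_n(Y)^2\ge\|W\|^2$. Then $\|W\|^2\|D^{-1}\|\le1/2$, so $\|F^\top FVD^{-1}\|\le3/2$. Let $\Pi_F$ project onto the row space of $F$. Multiplying the identity by $W$ gives
$$\|WV\|\le\tfrac32\|W\Pi_F\|+\tfrac12\|WV\|.$$
In the opposite case $s_n(Y)<\|U\|/\sqrt2$, and so $\|\tilde W\|\le\|U\|\le4\{\|U\|-s_n(Y)\}$. In both cases,
$$\|\tilde W\|\le3\|W\Pi_F\|+4\{\|U\|-s_n(Y)\}.$$

Let $\Pi_0$ project onto the orthogonal complement of the row space of $B^\star$. Then $s_n(Y)\ge s_n(U\Pi_0)$ and $\|\Sigma^{1/2}\Pi_0\|_F\ge\sqrt{\mathrm{tr}\Sigma}-\sqrt\tau$. With $z=\sqrt n+1+x$, three applications of (F1) give
$$\|W\Pi_F\|\le\sqrt\tau+z,\qquad\|U\|\le\sqrt{\mathrm{tr}\Sigma}+z,\qquad s_n(Y)\ge\sqrt{\mathrm{tr}\Sigma}-\sqrt\tau-z.$$
The trace terms cancel, which proves the tail bound. ∎

**Proof of Theorem 1.** Put $\Delta=\hat B-\tilde B$ and $\Xi=\max_T\|P_{S\cup T}U\|_F$, where $T$ ranges over models. Then $|\langle X\Delta,\tilde W\rangle|\le\Xi\|X\Delta\|_F$. Comparing (2) at $\hat T$ and at $S$ gives
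$$\|X\Delta\|_F^2+(H-1)\|\tilde W-X\Delta\|^2\le2\Xi\|X\Delta\|_F+(H-1)\|\tilde W\|^2.$$
Consequently,
$$\|X\Delta\|_F^2+(H-1)\|X\Delta\|^2\le4\Xi^2+4(H-1)\|\tilde W\|^2.\tag{A.5}$$

By (F2), $\Xi\le\sqrt{2\tau\,\mathrm{tr}\Sigma}+\sqrt{2L}+x$ with probability at least $1-e^{-x^2/2}$. Also $2L\le n(H-1)$. Together with Lemma 2, this shows that the right side of (A.5) and $\|X(\tilde B-B^\star)\|_F^2$ both have $L^4$ norm at most $Cn\Psi$, for every fixed $X$. Part (i) follows.

For part (ii), apply Proposition 1 with $B_0=\tilde B$ and the family of all models. Since $\alpha\le\phi$, summing (3) gives
$$\|\Gamma^{1/2}\Delta\|_F^2\le4\xi\{\phi+(H-1)\alpha\}.$$
In addition, $\|\Gamma^{1/2}(\tilde B-B^\star)\|_F^2\le\kappa^2\|X(\tilde B-B^\star)\|_F^2/n$. For $n\ge n_0$, both $E\xi^4$ and $E\kappa^8$ are bounded. Now (A.5) and the Cauchy–Schwarz inequality complete the proof. ∎

For the lower bounds, consider the scalar model $y=X\beta+u$ with $u\sim N(0,I_n)$. Draw $S$ uniformly among models, take $\beta_S\sim N(0,(A/\tau)I)$, and set the other coordinates to zero. Let $(S',\beta')$ be a further draw from the posterior given $(X,y)$, and put $\bar q=E|S\cap S'|/\tau$.

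The next lemma is a statement of the all-or-nothing type studied by Reeves et al. (2019) for binary coefficients. Its change-of-measure step is the converse argument of Verdú and Han (1994).

**Lemma 3** *Assume (C1), (C3) and (C4), with $n\to\infty$ and $L/n\to\infty$.*

*(i) If $A=c_0H$ for a sufficiently small constant $c_0$, then $\limsup\bar q\le1/20$.*

*(ii) If $\Gamma=I$, $\tau\to\infty$ and $A=(1-\epsilon)g(\tau/n)H$ for a fixed $\epsilon\in(0,1)$, then $\bar q\to0$.*

**Proof.** Let $p_S$ and $p_0$ be the densities of $N(0,I+(A/\tau)X_SX_S^\top)$ and $N(0,(1+\kappa_2^2A)I)$. Put $\iota=\log\{p_S(y)/p_0(y)\}$.

The ratio $\det(X_S^\top X_S)/\det\Gamma_{SS}$ is distributed as a product of independent $\chi_i^2$ variables, $\nu<i\le n$. By Stirling's formula, its logarithm is
$$\log(n!/\nu!)+o_p(n)=\tau\log\tau+\nu\log g(\tau/n)+o_p(n).$$
The quadratic form in $p_S(y)$ has law $\chi_n^2$. Since $A\to\infty$, it follows that
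$$2\iota\le\nu\log\frac{A}{g(\tau/n)}+n\log\kappa_2^2-\tau\log\kappa_1^2+\frac{\|y\|^2}{1+\kappa_2^2A}-n+o_p(n).$$
In case (i), the term involving $\|y\|^2$ exceeds $20n$ with probability at most $1/20$. In case (ii), take $\kappa_1=\kappa_2=1$, so that this term is $n+o_p(n)$. Recall that $\nu\log H=2L$. Thus, for some $\epsilon'>0$, $\limsup pr(\iota>L-\epsilon'n)$ is at most $1/20$ in case (i) and is zero in case (ii).

Put $\rho=(n/L)^2$. For a given $S'$, the number of models $S$ with $|S\setminus S'|\le2\rho\tau$ is at most
$$\{e/(2\rho)\}^{2\rho\tau}\{ed/(2\rho\tau)\}^{2\rho\tau}=e^{o(n)}.$$
On $\{\iota\le L-\epsilon'n\}$, bound $p_S$ by $e^{L-\epsilon'n}p_0$ and sum over $S$. This gives
$$pr(|S\setminus S'|\le2\rho\tau)\le pr(\iota>L-\epsilon'n)+e^{-\epsilon'n+o(n)}.\tag{A.6}$$

Fix $\eta\in(0,1)$. Both $\|y-X\beta\|^2$ and $\|y-X\beta'\|^2$ have law $\chi_n^2$, so
$$pr\{\|X(\beta-\beta')\|^2\le8n\}\to1.\tag{A.7}$$
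Given $(S,\beta)$, apply Proposition 1 with $B_0=\beta$ to the models sharing at least $\eta\tau$ elements with $S$. By (A.1), $h\le CH^{1-\eta}$. Outside an event of vanishing probability, $|S\cap S'|\ge\eta\tau$ therefore implies
$$\|\beta_{S\setminus S'}\|^2\le CH^{1-\eta}\le\rho^5A.$$

By Markov's inequality, with probability at least $1-\rho$, at most $\rho\tau$ indices in $S$ have $\beta_j^2\le\rho^4A/\tau$. On this event the last display implies $|S\setminus S'|\le2\rho\tau$. Now (A.6) gives $\limsup\bar q\le\eta+\limsup pr(\iota>L-\epsilon'n)$. Let $\eta\to0$. ∎

**Proof of Theorem 2.** First fix $S$ and give the rows of $\Gamma_{SS}^{1/2}B_S^\star$ independent $N(0,a\Sigma)$ priors. The Bayes risk is $\mathrm{tr}\Sigma\cdot E\,\mathrm{tr}(G^\top G+I/a)^{-1}$, with $G$ of size $n\times\tau$. Letting $a\to\infty$ gives
$$R^*\ge\tau\,\mathrm{tr}\Sigma/(\nu-1).\tag{A.8}$$

Next take $B^\star=\beta v^\top$, where $v$ is a unit leading eigenvector of $\Sigma$. Then $Yv$ follows the scalar model, and $Y(I-vv^\top)$ is independent noise. Thus $R^*$ is at least any scalar Bayes risk. For the prior above, exchangeability of $\beta$ and $\beta'$ gives
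$$R^*\ge\tfrac12E\|\Gamma^{1/2}(\beta-\beta')\|^2\ge\kappa_1^2E\|\beta_{S\setminus S'}\|^2\ge\kappa_1^2A\big(1-\sqrt{3\bar q}\big).\tag{A.9}$$
The last step uses the Cauchy–Schwarz inequality and $E\sum_j\beta_j^4=3A^2/\tau$.

Take $A=c_0H$. There are constants $C_1,n_0$ such that $\bar q\le1/12$ whenever $n\ge n_0$ and $L\ge C_1n$, since otherwise some sequence would contradict Lemma 3(i). In this range (A.9) gives $R^*\ge cH$.

If $L<C_1n$, then $H-1\le C\tau(\ell+1)/n$. When $\ell$ is below a sufficiently large constant, (A.8) suffices. Otherwise take $\beta=a1_T$ with $T$ in the packing (F4) and $a^2=c\ell/n$. The pairwise Kullback–Leibler divergences are at most $c\kappa_2^2\tau\ell$, and the squared separations are at least $\kappa_1^2a^2\tau/2$. For small $c$, Fano's inequality gives $R^*\ge c'\tau\ell/n$.

Thus $R^*\ge c(H-1)$ in every case. Combining this with (A.8) proves the theorem. ∎

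**Proof of Theorem 3.** Let $R$ denote the maximum in (4), and put $\gamma=\tau/n$. The lower bound follows from (A.8), (A.9) and Lemma 3(ii).

For the upper bound, fix $\epsilon\in(0,1)$, then a large $M$, and then a small $\delta\in(0,1/4)$. Constants $C$ do not depend on $M$ or $\delta$. Consider any sequence $B^\star\in\mathcal B_\tau$. Bounds on random quantities below hold with probability tending to one, uniformly over the sets indicated. We have
$$R\to\infty,\qquad H\le CR,\qquad L\le Cn\log R,\qquad\mathrm{tr}\Sigma\le nR/\tau=o(nR).$$

For $|K|\le\tau$, define
$$b(K)=\|B^\star_{S\setminus K}\|_F^2,\qquad Q(K)=n^{-1}\{\|P_K^\perp Y\|_F^2-(n-|K|)\mathrm{tr}\Sigma\}.$$
The difference $nQ(K)-\|P_K^\perp\Theta\|_F^2$ equals
$$2\langle P_K^\perp\Theta,U\rangle+(\|U\|_F^2-n\,\mathrm{tr}\Sigma)-(\|P_KU\|_F^2-|K|\mathrm{tr}\Sigma).$$
There are at most $e^{2L}$ sets $K$. By Gaussian tails, the first term has absolute value at most
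$$C\sqrt L\|P_K^\perp\Theta\|_F\le R^{-1/2}\|P_K^\perp\Theta\|_F^2+CR^{1/2}L.$$
By (F2), the other terms are $O(n\sqrt{R\log R})$. Hence
$$Q(K)=\{1+o(1)\}\|P_K^\perp\Theta\|_F^2/n+o(R^{5/9}).\tag{A.10}$$

*Step 1: fitting a small set.* Call $K$ small if $|K|\le k_0=\lfloor Mn/\ell\rfloor$. Since $k_0=o(\tau)$, the set $S$ has $e^{o(n)}$ small subsets, and $\binom df\le e^{f\ell+o(n)}$ for $f\le k_0$. Let $\hat K$ minimize
$$\Phi(K)=e^{(2+\delta)|K|\ell/n}\max\{Q(K),e^{-3M}R\}$$
over small sets. This is a criterion of extended BIC type (Chen and Chen, 2012).

Fix a small $K$ with $f=|K\setminus S|\ge1$, and condition on $X_S$. If its denominator is nonzero, the ratio $\|P_K^\perp\Theta\|_F^2/\|P_{K\cap S}^\perp\Theta\|_F^2$ is a fixed convex combination of $\mathrm{Beta}(a/2,f/2)$ variables, with $a=n-|K|$. By (F3), each has distribution function at most $e^{o(n)}x^{a/2}$. Its negative moment of order $a/2-1$ is therefore $e^{o(n)}$, and Jensen's inequality gives the same bound for the ratio. Since $f\ell\le Mn$, Markov's inequality and a union bound yield
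$$\|P_K^\perp\Theta\|_F^2\ge e^{-2f\ell/n-o(1)}\|P_{K\cap S}^\perp\Theta\|_F^2$$
for all small $K$.

By (A.10), $\Phi(K)\ge e^{\delta f\ell/n-o(1)}\Phi(K\cap S)$. Thus $|\hat K\setminus S|\ell=o(n)$. In particular, $\hat K$ belongs to a nonrandom family $\mathcal K$ of $e^{o(n)}$ small sets, which we take to include all small subsets of $S$.

For fixed $K$, the Gaussian matrix $X_{S\setminus K}B^\star_{S\setminus K}$ is independent of $X_K$. Facts (F1) and (F2) give, uniformly on $\mathcal K$,
$$\|P_K^\perp\Theta\|_F^2=\{1+o(1)\}nb(K),\qquad\|P_KX_{S\setminus K}B^\star_{S\setminus K}\|_F^2=o(n)b(K),$$
together with $\|P_KU\|_F^2=o(nR)$ and $\|X_K^+\|^2\le2/n$. Consequently both $Q(K)$ and $\|X_K^+Y-B^\star\|_F^2$ equal $\{1+o(1)\}b(K)+o(R)$.

If $\Phi(\hat K)\le(1+\epsilon)R$, we output $\check B=X_{\hat K}^+Y$, whose loss is at most $(1+2\epsilon)R$. Otherwise $\Phi(K)>(1+\epsilon)R$ for every small $K$, so the maximum in $\Phi(K)$ equals $Q(K)$. Choosing $\delta$ with $(1+\epsilon)e^{-\delta M}>1+\epsilon/2$, we then have
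$$b(K)\ge(1+\epsilon/2)e^{-2|K|\ell/n}R\qquad\text{for all small }K\subset S.\tag{A.11}$$

*Step 2: admissible models.* To treat this second case we use Gaussian sample cloning (see Nemirovski, 2000). Generate an independent copy $U^\circ$ of the noise, and put
$$Y'=Y+\delta^{-1/2}U^\circ,\qquad Y''=Y-\delta^{1/2}U^\circ.$$
Their noise matrices $U'$ and $U''$ are independent. By (F1), both have operator norm $o(\sqrt{nR})$. For small $K$, let $v_K$ be a unit leading right singular vector of $P_K^\perp Y'$, and put $y_K=P_K^\perp Y''v_K$.

For a sufficiently large constant $C_0$, call a model $T$ admissible if:

(a) $\|X_T^+\|^2\le C_0/n$ and $\|X_T^+\|_F^2\le(1+\epsilon)\tau/\nu$;

(b) $Q(T)\le R^{5/9}$ and $\|P_T^\perp\tilde Y\|^2\le C_0n$;

(c) every small $K\subset T$ with $\|y_K\|^2\ge e^{-3M}nR$ satisfies
$$\|P_T^\perp y_K\|^2\le(1+2\delta)\nu,\qquad\|(P_K^\perp X_{T\setminus K})^+y_K\|^2\le(1+\delta)\|y_K\|^2/n.\tag{A.12}$$

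In the second case we output $\check B=X_T^+Y$ for any admissible $T$, or zero if there is none.

We check that $S$ is admissible. Condition (a) follows from (F1) and the fact that each diagonal entry of $(X_S^\top X_S)^{-1}$ has law $1/\chi^2_{\nu+1}$. Condition (b) follows from (A.10) and Lemma 2. Given $(X,Y')$, the vector $U''v_K$ has independent normal entries of variance at most $1+\delta$. A union bound over the small subsets of $S$ gives the first inequality in (A.12).

For these subsets we also have
$$\|y_K\|\ge\|P_K^\perp\Theta\|-2\|U'\|-\|U''\|\ge\{1-o(1)\}\sqrt n\|B^\star_{S\setminus K}\|-o(\sqrt{nR}).\tag{A.13}$$
The last step applies chi-square concentration to $P_K^\perp\Theta v$, with $v$ a leading right singular vector of $B^\star_{S\setminus K}$. The matrix $(P_K^\perp X_{S\setminus K})^+$ is a row submatrix of $X_S^+$, so
$$\|(P_K^\perp X_{S\setminus K})^+y_K\|\le\|B^\star_{S\setminus K}\|+o(\sqrt R).$$
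With (A.13), this proves the second inequality in (A.12) whenever $\|y_K\|^2\ge e^{-3M}nR$.

*Step 3: the omitted signal is nearly of rank one.* Let $T$ be admissible. By (A.10), $\|P_T^\perp\Theta\|_F^2\le2nR^{5/9}$. Apply Proposition 1 to all models, with $B_0=B^\star$ and $B=X_T^+\Theta$. Since $-B^\star_{S\setminus T}$ is a row submatrix of $B-B_0$,
$$\sum_{r\ge3}s_r(B^\star_{S\setminus T})^2\le CH^{2/5}R^{5/9}=o(R).$$

Next take $B_0=\tilde B$ and $B=X_T^+\tilde Y$. Now $X(B-B_0)=\tilde W-P_T^\perp\tilde Y$, so $\alpha\le C$. Proposition 1 gives $s_2(\tilde B_{S\setminus T})^2\le CH^{1/2}$. The family of models with $|T\cap S|>k_0$ has $h\le Ce^{-2M}H$, by (A.1). For admissible members of that family, the proposition also gives $\|\tilde B_{S\setminus T}\|^2\le Ce^{-2M}H$.

By Lemma 2, $\|\tilde B-B^\star\|^2\le C\|U\|^2/n=o(R)$. Weyl's inequality therefore shows that every admissible $T$ satisfies
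$$b(T)=\|B^\star_{S\setminus T}\|^2+o(R),\qquad\text{and}\qquad b(T)\le Ce^{-2M}R\ \text{ if }|T\cap S|>k_0.\tag{A.14}$$

*Step 4: excluding small overlaps.* Suppose that (A.11) holds, $T$ is admissible, and $K=T\cap S$ is small. Since $b(T)=b(K)$, (A.11), (A.13) and (A.14) imply
$$\|y_K\|^2/n\ge a_K:=(1+\epsilon/3)e^{-2|K|\ell/n}R.\tag{A.15}$$
As $a_K\ge e^{-3M}R$, the pair $(T,K)$ must satisfy (A.12). We show that, with probability tending to one, no such pair satisfies both (A.12) and (A.15).

Condition on $(X_S,U,U^\circ)$, which determines $y_K$ for all small $K\subset S$. Fix $K$ satisfying (A.15) and a model $T$ with $T\cap S=K$. On the range of $P_K^\perp$, the matrix $P_K^\perp X_{T\setminus K}$ is standard Gaussian. Apply (F3) with $a=\nu$ and $f=\tau-|K|$. The first inequality in (A.12) has probability at most
$$\{(1+2\delta)/a_K\}^{\nu/2}\gamma^{-\tau/2}.$$
Since $a_K\to\infty$ uniformly, the two inequalities together force the independent $\chi^2_{\nu+1}$ variable in (F3) to exceed $(1-2\delta)n$. The Chernoff bound with parameter $\gamma/2$ bounds this probability by $(1-\gamma)^{-(\nu+1)/2}e^{-\tau/2+\delta\tau}$. The product of the two bounds is at most
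$$Ce^{\delta\tau}\{(1+2\delta)g(\gamma)/a_K\}^{\nu/2}.$$
There are $e^{o(n)}$ choices of $K$, and at most $e^{L-|K|\ell}$ choices of $T$ for each. Since $R\ge g(\gamma)e^{2L/\nu}$, the total probability is at most
$$e^{\delta\tau+o(n)}\{(1+2\delta)/(1+\epsilon/3)\}^{\nu/2}.$$
This tends to zero for small $\delta$.

*Step 5: the risk.* In the second case, the selected model therefore has $|T\cap S|>k_0$. By (a) and (A.14),
$$\|X_T^+\Theta-B^\star\|_F\le(1+\|X_T^+\|\|X_S\|)\sqrt{b(T)}\le Ce^{-M}\sqrt R.$$
Condition (a) depends only on $X$. Hence (F2) gives $\|X_T^+U\|_F\le\sqrt{(1+\epsilon)R}+C\sqrt{L/n}$ for all models satisfying it. For large $M$, we conclude in both cases that $\|\check B-B^\star\|_F^2\le(1+2\epsilon)R$ with probability tending to one.

Finally, project $\check B$ onto the Frobenius ball with centre $\hat B$ and squared radius $wR$, for a fixed $w$. If this ball contains $B^\star$, the resulting loss is at most $\min\{\|\check B-B^\star\|_F^2,4wR\}$. Otherwise it is at most $4\|\hat B-B^\star\|_F^4/(wR)$. Since $\Psi\le CR$, Theorem 1(ii) bounds the risk by
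$$\{1+2\epsilon+C/w+o(1)\}R.$$
Averaging the estimator over $U^\circ$ removes the randomization without increasing the risk. The sequence $B^\star$ was arbitrary, so letting $w\to\infty$ and $\epsilon\to0$ proves (4). ∎

**Proof of Theorem 4.** Put $c_1=\sqrt{1-\gamma_0}/2$ and $\lambda^2=c_1\sqrt m/(8n)$. Draw $(X,S,\beta,S',\beta')$ as in Lemma 3(i). Set $B^\star=\lambda\beta v^\top$ for a fixed unit vector $v$, and generate $U$ independently of these variables.

For large $n$, the following hold together with probability at least $0.9$:
$$S'\ne S,\qquad\|P_{S'}^\perp\Theta\|_F^2\le c_1\sqrt m,\qquad\min_{j\in S}\beta_j^2\ge\frac{A}{10^4\tau^3},\qquad\|P_{S'}-P_S\|_F\ge c_1.$$
The first two follow from Lemma 3(i) and (A.7). The third fails with probability at most $0.01$. For the fourth, $\log d=o(n)$ implies that, with probability tending to one, all columns $X_j$ with $j\notin S$ satisfy $\|P_S^\perp X_j\|^2\ge\nu/2$ and $\|X_j\|^2\le2n$. Apply $P_{S'}-P_S$ to such a column with $j\in S'\setminus S$.

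Condition on values of the variables for which these four properties hold. Then
$$\|P_{S'}^\perp Y\|_F^2-\|P_S^\perp Y\|_F^2=\|P_{S'}^\perp\Theta\|_F^2+2\langle P_{S'}^\perp\Theta,U\rangle-\zeta,$$
where $\zeta=\mathrm{tr}\{U^\top(P_{S'}-P_S)U\}$. The inner product is $O_p(m^{1/4})$. The variable $\zeta$ has mean zero and variance at least $2c_1^2m$. It is a weighted sum of independent centred $\chi_1^2$ variables in which each weight occurs at least $m$ times, so its Berry–Esseen ratio is $O(m^{-1/2})$. Thus $\zeta>\sqrt2c_1\sqrt m$ with probability at least $0.15$ for large $m$.

With conditional probability at least $0.1$, the model $S'$ therefore fits strictly better than $S$. SRLS then omits an element of $S$, and its loss is at least $\lambda^2A/(10^4\tau^3)\ge cH\sqrt m/n^4$. The maximal risk is at least the average risk under this prior. ∎
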